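# Random One-in-Two Assignment is exponentially hard for Held–Karp Branch-and-Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Linear Assignment Problem is polynomial, and for independent uniform costs it approximates the asymmetric Travelling Salesman Problem (TSP) with vanishing relative error. Caracciolo, Fichera and Sportiello showed that Assignment becomes NP-complete if exactly one diagonal entry of each $2\times2$ diagonal block must be used. They suggested that this One-in-Two constraint gives random TSP instances that are hard on average.

In this paper we prove such hardness for branch-and-bound, with $n$ blocks and independent exponential costs. With high probability, the linear relaxation with all subtour inequalities misses the optimum by a constant factor. Moreover, every optimality proof that branches on single variables and prunes with this relaxation has $e^{\Omega(n)}$ nodes. The same holds for every fixed rule that leaves one row and one column of each block free, unless the two can be chosen independently, in which case the problem is ordinary Assignment. The proof goes through a zero-temperature form of replica symmetry breaking: with probability arbitrarily close to one, there are solutions within relative cost $O(1/n)$ of the optimum that differ in $\Omega(n)$ blocks.

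## 1. Introduction

An NP-completeness proof describes the worst instances of a problem, and may say little about typical ones. The asymmetric TSP is a standard example. For independent uniform costs, the best tour exceeds the best assignment by a vanishing fraction [12, 13]. It can be found in quasi-polynomial time with high probability [5], and a recent preprint obtains polynomial expected time [18]. The landscape of random Assignment is also simple: every asymptotically optimal assignment agrees with the optimum almost everywhere [1].

### 1.1 Motivations and earlier work

Caracciolo, Fichera and Sportiello [8] introduced One-in-Two Assignment to isolate the constraints that separate TSP from Assignment, and proved it NP-complete. They argued heuristically that a random TSP instance with an extensive number of very cheap 2-cycles should be hard on average. They also observed that the polynomial One-in-Four variant looks statistically similar, and left the study of the random problem open.

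We show that the two random problems behave differently. In a family containing both, the worst-case boundary is also the boundary of average-case hardness for branch-and-bound.

The closest results that we know concern the random *Euclidean* TSP. Frieze and Pegden [11] proved a constant-factor Held–Karp gap and a branch-and-bound lower bound $e^{\Omega(n/\log^6 n)}$. Pegden and Sevekari [16] extended this to combs of bounded size. Those gaps come from finite gadgets that occur with positive density. In our model the cheap entries are locally tree-like, and the gap has a global origin.

Glassy behaviour of multi-index matchings was predicted by the cavity method [14]. A link between replica symmetry breaking and failure of linear programming was found, by replica and numerical methods, for vertex cover [17]. We prove a link of this kind for the present model.

### 1.2 Definition of Assignment Problems with a block rule

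Fix finite sets $R,C$ and put $k=\max(|R|,|C|)$. A *rule* is a nonempty set $F\subseteq R\times C$ in which every element of $R$ and of $C$ occurs.

Each block $i\in\{1,\dots,n\}$ has rows $(i,r)$ and columns $(i,c)$, called its *ports*. An *entry* joins a row of a block $i$ to a column of a block $j\ne i$. We regard it as an arc from $i$ to $j$.

**$F$-Assignment Problem:**

| Instance | Solution and objective |
|---|---|
| $n$ blocks; a weight $w_e$ for each entry. | A set $M$ of entries, one leaving and one entering each block, such that the two ports used at each block form a pair in $F$. Minimize $w(M)=\sum_{e\in M}w_e$. |

We write $\mathrm{OPT}$ for the minimum. A solution is a *tour* if it forms a single cycle on the blocks.

One-in-Two Assignment is $F=\{(1,1),(2,2)\}$, and One-in-Four is $F=\{1,2\}^2$. The tours for the diagonal rule on $q$ symbols are those of the generalized TSP with clusters of size $q$.

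**In the random problem, the weights are independent exponentials of mean $n$.** The rule is fixed, and "whp" means with probability tending to one as $n\to\infty$. We shall see that $\mathrm{OPT}=O(n)$ whp.

### 1.3 Definition of the relaxation and statement of the results

For a vector $x\ge0$ on the entries, let $s_p(x)$ be the sum of $x_e$ over the entries at port $p$. Let $P_F$ be the convex hull of the indicator vectors of the pairs in $F$. We call $x$ *Held–Karp feasible* if:

- the restriction of $s(x)$ to each block lies in $P_F$;
- at least one unit of $x$ leaves every nonempty proper set of blocks.

A *branching tree* is a binary tree in which each internal node sets one variable, $x_e$ or $s_p$, to $0$ in one child and to $1$ in the other. It may depend arbitrarily on $w$. It *certifies* $z$ if no leaf has a Held–Karp feasible $x$ that satisfies its equations and has $w\cdot x<z$.

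**Theorem 1.** *If $F\ne R\times C$, there is $\kappa>0$ such that whp every branching tree certifying $\mathrm{OPT}-\kappa n$ has at least $e^{\kappa n}$ leaves. In particular, the Held–Karp value is whp below $\mathrm{OPT}-\kappa n$.*

Every tour costs at least $\mathrm{OPT}$, so the theorem also applies to proving that a tour is optimal.

When $F\neq R\times C$, fix pairs $a=(r,c)$ and $a'=(r',c')$ in $F$ with $(r,c')\notin F$. Then $r\ne r'$ and $c\ne c'$.

**Theorem 2.** *If $F\ne R\times C$, then for every $\varepsilon>0$ there are $K,\delta>0$ with the following property. For large $n$, with probability at least $1-\varepsilon$, there are solutions $M,M'$ of cost at most $\mathrm{OPT}+K$ and at least $\delta n$ blocks at which $M$ uses $a$ and $M'$ uses $a'$.*

The first consequence concerns the TSP ensemble proposed in [8].

**Corollary 3.** *Take $2n$ cities in $n$ pairs. Give both arcs inside each pair cost $-\Delta$, where $\Delta\ge n^2$, and give the other arcs independent exponential costs of mean $n$. Whp, every optimality proof that branches on arcs and prunes with the Held–Karp relaxation has $e^{\Omega(n)}$ leaves.*

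The second concerns finding the optimal solution $M^*$.

**Corollary 4.** *If $F\ne R\times C$, there is $\kappa>0$ such that, for large $n$,*
$$\mathbb E\|f(w)-\mathbf 1_{M^*}\|_2^2\ge\kappa n$$
*whenever $f$ is a sum of square-integrable functions, each depending on at most $\kappa n$ rows. This includes all polynomials of degree at most $\kappa n$.*

### 1.4 Some facts on sparse random graphs

Let $G_L$ be the multigraph on the blocks formed by the entries of weight at most $L$. Its degrees, paths and cycles ignore orientation, and a double edge counts as a cycle. For fixed $L$, the following standard properties hold whp:

- The squared degrees sum to $O_L(n)$, and the maximum degree is at most $\log n$.
- Only $o(n)$ blocks lie on cycles of any fixed length.
- At most $\varepsilon n$ edges touch blocks of degree above $d(L,\varepsilon)$.

**Lemma 5.** *For $0<\eta\le1\le L$, put $\delta(\eta,L)=(2e^3k^4L^2)^{-1/\eta}$. Whp, every set of $v\le\delta(\eta,L)n$ blocks spans at most $(1+\eta)v$ edges of $G_L$.*

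*Proof.* The expected number of exceptions of size $v$ is at most
$$(en/v)^v(ek^2Lv/n)^{(1+\eta)v}\le[e^3k^4L^2(v/n)^\eta]^v.$$
The sum over $v$ tends to zero. ∎

**Lemma 6.** *Let the complete digraph on $N$ vertices have i.i.d. weights in $[0,\infty]$, with $\mathbb P(w_e\le t)\ge t/(AN)$ for $t\le N$ and a constant $A$. Whp some Hamilton cycle has $\sum e^{w_e/(10A)}\le6N$.*

*Proof.* Take independent exponentials $\xi_e,\xi'_e$ of mean $2AN$, coupled so that $w_e\le\min(\xi_e,\xi'_e)$ whenever this minimum is at most $N$. Each vertex selects its two $\xi$-cheapest outgoing arcs and its two $\xi'$-cheapest incoming arcs. Cooper and Frieze [9] proved that this random 2-in, 2-out digraph is Hamiltonian whp.

The four selected values at a vertex contribute $2(5/4+25/16)+o(1)<6$ in expectation, with bounded variance. Chebyshev's inequality finishes the proof. ∎

By symmetry, the cycle can be chosen uniformly distributed. Using one fixed pair of $F$ in every block shows that $\mathrm{OPT}\le A_0n$ whp, for an absolute constant $A_0$.

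## 2. Proof of the existence of distant near-optimal solutions

We prove Theorem 2. A typical block is often close to a tie between $a$ and $a'$. On the other hand, sparsity prevents two nearby solutions from differing in this way at a sizeable fraction of the blocks where they differ.

Let $E_i(b)$ be the least cost of a solution using $b\in F$ at block $i$.

**Lemma 7.** *For every $\varepsilon>0$ there is $K$ such that, for large $n$, with probability at least $1-\varepsilon$, $\max_bE_1(b)\le\mathrm{OPT}+K$.*

*Proof.* Let $\mathcal W$ denote the weights not touching block 1. Given $\mathcal W$, the optimum has a continuous law. Choose $m(\mathcal W)$ with $\mathbb P(\mathrm{OPT}\le m\mid\mathcal W)=\varepsilon$.

By symmetry, the optimum uses an entry heavier than $L$ at block 1 with probability at most $2A_0/L+o(1)$. Choose $L$ to make this at most $\varepsilon^2/2$. Outside a set of $\mathcal W$ of probability $\varepsilon$, the conditional probability is at most $\varepsilon/2$.

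Let $\mathcal A_b$ be the event that some solution of cost at most $m$ uses $b$ at block 1, with both entries there of weight at most $L$. Its conditional probability does not depend on $b$. For the above $\mathcal W$ it is therefore at least $\varepsilon/(2k^2)$.

Represent the weights at block 1 as $N$ times the minimum of $N$ independent copies. If $\mathcal A_b$ holds for one copy, then $E_1(b)\le m+2NL$. For a large constant $N$, this holds for all $b$ with conditional probability at least $1-\varepsilon$. Since $\mathbb P(\mathrm{OPT}>m)=1-\varepsilon$, the lemma follows with $3\varepsilon$ in place of $\varepsilon$. ∎

### 2.1 A measure on ties

For distinct solutions $M,M'$, put $D=M\triangle M'$. Let $\ell$ count the blocks where one uses $a$ and the other uses $a'$.

On the hyperplane $y(M)=y(M')$, let $dy$ be surface measure divided by $\sqrt{|D|}$. If $v(M)-v(M')=\pm1$, the map $(y,u)\mapsto y+uv$ takes $dy\,du$ to Lebesgue measure.

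Let $\varphi$ be the density of $w$. Define $\nu$ as the sum, over unordered pairs $\{M,M'\}$, of $\varphi(y)\,dy$ restricted to the points where both solutions are optimal. We write $\nu[\cdot]$ for its integrals.

Given the other weights, an entry $e$ belongs to the optimum when $w_e$ is below a threshold $\tau_e$. Such thresholds are familiar from spin glasses [15] and smoothed analysis [4]. Let $w^e$ be $w$ with $w_e$ replaced by $\tau_e$. Taking $v=\mathbf 1_e$ gives, for $g\ge0$,
$$\nu[\mathbf 1_{e\in D}\,g(y)]=\frac1n\,\mathbb E\big[e^{-\tau_e/n}\mathbf 1_{\tau_e>0}\,g(w^e)\big].\tag{1}$$
Indeed, the only relevant pair consists of the best solutions with and without $e$. Summing over $e$, and using $ue^{-u}\le1-e^{-u}$, we get
$$\nu[|D|]\le k^2n,\qquad \nu[y(D)]\le\sum_e\mathbb P(w_e<\tau_e)=n.\tag{2}$$

**Lemma 8.** $\displaystyle\lim_{\delta\to0}\limsup_{n\to\infty}\ n^{-1}\nu[\ell\,\mathbf 1_{\ell\le\delta n}]=0.$

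*Proof.* Fix $\eta$, and put $L=1/\eta$ and $\delta=\eta\,\delta(\eta,L)$. Call $e$ *regular* if $G_L\setminus\{e\}$ satisfies Lemma 5 and has no path of length at most $L$ between the ends of $e$. This event does not involve $w_e$ and has probability $1-o(1)$. By (1), ties with no regular entry in $D$ contribute $o(n)$, since $\ell\le|D|$.

Suppose that $D$ has a regular entry $e$ and that $\ell\le\delta n$. We claim that
$$\ell\le2\eta(|D|+y(D)).$$
This is clear if $|D|>\delta(\eta,L)n$. Otherwise, let $v\le|D|$ be the number of blocks touched by $D$. Their degrees in $D$ are 2 or 4, and those counted by $\ell$ have degree 4. At most $\eta y(D)$ entries of $D$ are heavier than $L$. Hence
$$\ell\le|D|-v\le\eta|D|+\eta y(D)+1.$$
Since all degrees are even, $e$ lies on a cycle of $D$. Regularity then gives $|D|+y(D)>L$, which proves the claim. Now apply (2) and let $\eta\to0$. ∎

### 2.2 Producing the ties

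Take $\varepsilon\le1/4$ and the corresponding $K$ from Lemma 7. Put $t_r=t_{c'}=0$, $t_{r'}=t_c=1$, and $t_p=2$ at the other ports. The sum of $t$ is 1 on $a$ and $a'$, and at least 2 on every other pair of $F$.

Call block $i$ *prepared* if all entries at each of its ports $p$ have weight at least $2Kt_p$. The probability of this tends to some $\pi>0$. Two blocks share only $O(1)$ entries, so whp $(\pi+o(1))n$ blocks are prepared.

Call $i$ *good* if $E_i(a)$ and $E_i(a')$ are the two smallest values of $E_i$ and differ by at most $K$. Given that $i$ is prepared, subtracting the shifts $2Kt_p$ leaves an instance with the original law. By Lemma 7, a prepared block is good with conditional probability at least $1-\varepsilon$.

For good $i$, let $M_i,M_i'$ attain $E_i(a),E_i(a')$. Suppose $u=E_i(a')-E_i(a)\ge0$, and let $v$ indicate the entries of row $(i,r)$. At $y=w+uv$ both solutions are optimal, and $\varphi(w)\le e^{kK}\varphi(y)$. For the opposite sign, use row $(i,r')$. The change of variables above, summed over $i$, gives
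$$\sum_i\mathbb P\big(i\text{ good},\ \ell(M_i,M_i')\le\delta n\big)\le2Ke^{kK}\,\nu[\ell\,\mathbf 1_{\ell\le\delta n}].$$
By Lemma 8 and symmetry, for small $\delta$ and large $n$,
$$\mathbb P\big(i\text{ good},\ \ell(M_i,M_i')>\delta n\ \big|\ i\text{ prepared}\big)\ge1-2\varepsilon.\tag{3}$$
By Markov's inequality, the probability that every prepared block fails is at most $2\varepsilon+o(1)$. Of the $\ell$ blocks, at least half have $a$ in the same one of the two solutions. This proves Theorem 2. ∎

## 3. Proof of an extensive gap for a penalized relaxation

Write $|x|=\sum_ex_e$. For $\theta\ge1$, let
$$\Lambda_\theta=\min\{w\cdot x+\theta(n-|x|):\ x\ge0,\ s(x)\le s\text{ for some }s\in P_F^{\,n}\}.$$
Let $I_\theta$ be the same minimum over integral $x$ and $s$. Both are nondecreasing in $\theta$, and $\Lambda_\theta\le I_\theta\le\mathrm{OPT}$. Changing one row changes either by at most $\theta$. By the bounded differences inequality, each is whp within $o(n)$ of its mean.

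**Proposition 9.** *If $F\ne R\times C$, there is $\kappa_1>0$ such that, for every $\theta$,*
$$\liminf_n\ \mathbb P(\mathrm{OPT}\ge\Lambda_\theta+\kappa_1n)\ge\tfrac12.$$

The idea is as follows. If the relaxation were tight, the edges could be shared out so that each block's state is determined by its own share. An entropy inequality then forces the row and column of a block to be chosen independently, which is incompatible with Theorem 2.

### 3.1 Local types

Fix integers $\theta,d,J$. Let $G'$ consist of the edges of $G_\theta$ whose ends both have degree at most $d$. Round their weights down to multiples of $1/J$. At each block, number its edges in $G'$ by increasing rounded weight, breaking ties at random. We call these numbers *positions*.

Define types recursively.

- The 0-type of a block lists the port and the rounded weight at each position.
- The $t$-type of an edge consists of the $t$-types of its tail and head, and its position at each.
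- The $(t+1)$-type of a block lists the $t$-types of its edges, in order.

The number of $t$-types is bounded independently of $n$.

The *state* of a block under $M$ is the set of its positions occupied by $M$. For a given $t$, let $\mu_i$ be the empirical law of the states of the blocks with the same $(t+1)$-type as $i$. Write $\mu_i(q)$ for the probability that position $q$ is occupied. Let $\bar x_e$ be the fraction of edges of the $t$-type of $e$ that lie in $M$. Primes refer to a second solution $M'$.

We write $H$ for entropy and $h$ for binary entropy. The next lemma is a version of the star–edge inequality of Bowen [7] and Backhausz–Szegedy [3], proved with the coloured configuration model of [6].

**Lemma 10.** *For fixed $t$, whp every set $M$ of entries satisfies*
$$\sum_iH(\mu_i)\ge\sum_{e\in G'}h(\bar x_e)-\sqrt n.$$

*Proof.* Let $p_j$ be the probability that an entry is in $G_\theta$ with rounded weight $j/J$. Put independent Poisson numbers of such edges, of mean $p_je^{\theta/n}$, on every row–column pair, including pairs inside a block. With probability bounded away from zero, no pair has two edges and no edge lies inside a block. Conditioning on this recovers our model, so it suffices to treat the Poisson model.

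Condition on $G_\theta\setminus G'$ and on the $(t+1)$-type of every block. Any re-pairing of tails with heads among edges of one $t$-type preserves these data, by induction on the depth. All such pairings of positions are equally likely.

Fix the empirical laws, for which there are polynomially many choices. At most $\exp\sum_iH(\mu_i)$ assignments of states realize them. For an edge type with $N$ edges and frequency $\bar x$, the pairing matches occupied positions to each other with probability
$$\binom N{\bar xN}^{-1}\le(N+1)e^{-Nh(\bar x)}.$$
Thus the failure probability is at most $n^{O(1)}e^{-\sqrt n}$. ∎

**Lemma 11.** *For fixed $t,K,\varepsilon$, whp all solutions $M,M'$ of cost at most $\mathrm{OPT}+K$ satisfy*
$$\sum_{i,q}|\mu_i(q)-\mu_i'(q)|\le\varepsilon n.$$

*Proof.* Condition on the rounded instance and the positions. Let $A$ be the set of edges at one given position of the blocks of one given type. Call the weights *bad* if two such solutions have $|M\cap A|-|M'\cap A|>\varepsilon n$. There are boundedly many sets $A$ and $\varepsilon$ is arbitrary, so it suffices to show that bad weights have probability $o(1)$.

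Take a smooth $1/J$-periodic function $0\le\psi\le1$ that vanishes at the multiples of $1/J$. Let it equal 1 on enough of each period that whp at most $\varepsilon n/2$ edges of $A$ have $\psi(w_e)<1$. Set
$$w_e^u=w_e+u\psi(w_e)\mathbf 1_{e\in A}.$$
For small $u$ this preserves each rounding interval and changes its density by a factor $1+O(u)$. As $|A|\le n$, the laws of $w^u$ and $w$ have total variation distance $O(u\sqrt n)=o(1)$ for $0\le u\le n^{-2/3}$.

The function $f(u)=\mathrm{OPT}(w^u)$ is concave, with slopes in $[0,n]$. If $w^u$ is bad, the costs of the two solutions have slopes differing by at least $\varepsilon n/2$. With $s=8K/(\varepsilon n)$, it follows that
$$2f(u)-f(u+s)-f(u-s)\ge2K.$$
The left side is always nonnegative, and its integral over $u$ is at most $s^2n$. So the bad values of $u$ have measure $O(1/n)$. Averaging over $[0,n^{-2/3}]$ proves the claim. ∎

### 3.2 Sharing out the edges

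We identify sets with their indicator vectors. A set $O$ of coordinates *determines* a family $T$ if restriction to $O$ is injective on the affine hull of $T$.

**Lemma 12.** *For every integer $b\ge2$ there is $\eta\in(0,1]$, independent of $\theta,d,J$, such that the following holds whp. Suppose that:*

- *the numbers $u_{i,e}$ satisfy $u_{i,e}+u_{j,e}=\theta-w_e$ for each edge $e$ of $G'$ with ends $i,j$;*
- *each $T_i$ is a family of pairs of edges at $i$, with positions and weights at most $b$;*
- *the sum $u_i(m)=\sum_{e\in m}u_{i,e}$ varies by at most $\eta$ over $m\in T_i$.*

*Then there are pairwise disjoint sets $O_i$ of edges at $i$ such that $O_i$ determines $T_i$ for all but $n/b$ blocks.*

*Proof.* Let $V_i$ be spanned by the differences of members of $T_i$. Consider the map
$$\bigoplus_iV_i\to\mathbb R^{G_b},\qquad (v_i)\mapsto\big(v_i(e)-v_j(e)\big)_{e:\,i\to j}.$$
Identify its kernel with the space $\mathcal K$ of vectors $v\in\mathbb R^{G_b}$ whose restriction to each block $i$ lies in $V_i$. There are only finitely many families on $b$ coordinates. Hence, for $v\in\mathcal K$,
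$$\Big|\sum_e(\theta-w_e)v_e\Big|=\Big|\sum_i\langle u_i,v|_i\rangle\Big|=O_b(\eta\sqrt n)\,\|v\|_2.\tag{4}$$

Condition on the unweighted graph $G_b$. Whp there are only $e^{O_b(n)}$ possible collections $(T_i)$, and the weights on $G_b$ have joint density at most 1.

For a fixed collection, (4) confines these weights to the product of a ball of radius $O_b(\eta\sqrt n)$ in $\mathcal K$ and a ball of radius $O_b(\sqrt n)$ in $\mathcal K^\perp$. A ball of radius $\rho$ has volume at most $e^{\pi\rho^2}$ in any dimension. So (4) has probability at most $\eta^{\dim\mathcal K}e^{O_b(n)}$. For small $\eta$, a union bound shows that whp $\dim\mathcal K\le n/b$ whenever (4) holds.

Write the map as a matrix, using a basis of each $V_i$. A maximal nonsingular minor omits at most $n/b$ columns. Expand its determinant along the groups of columns belonging to each block. A nonzero term assigns disjoint row sets $O_i$ to the groups, with each corresponding square submatrix nonsingular. If no column of $V_i$ was omitted, then $O_i$ determines $T_i$. ∎

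### 3.3 Proof of Proposition 9

Suppose that the proposition fails. Fix $K,\delta$ from Theorem 2 with $\varepsilon=1/10$. We select one instance for each integer $b\ge2$, and then let $b\to\infty$.

**Choice of the instance.** Take $\eta$ from Lemma 12 and put $\zeta=\eta/b$. By assumption and monotonicity, there is an integer $\theta\ge b$ such that $\mathrm{OPT}<\Lambda_\theta+\zeta n$ with probability above $1/2$ for infinitely many $n$. Choose $J\ge1/\zeta$, then $d$ so that whp $\theta|G_\theta\setminus G'|\le\zeta n$, and then a large depth $t_0$.

Put $Z_i=\sup_{L\ge1}\deg_{G_L}(i)/L$. Chernoff bounds give $\mathbb EZ_i=O(1)$, so $\sum_iZ_i=O(n)$ with probability at least $9/10$.

We can therefore choose a large instance with all these properties, with $\mathrm{OPT}\le A_0n$, and with solutions $M,M'$ as in Theorem 2. We also require the conclusions of Lemma 12, and of Lemmas 10 and 11 for all $t<t_0$ with $\varepsilon=1/b$.

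The position of $e$ at $i$ is at most $Z_i(w_e+1)$. By Cauchy–Schwarz, both solutions satisfy
$$\sum_{i,q}\sqrt q\,\mu_i(q)=O(n),\tag{5}$$
with a constant independent of $b$ and $t$.

**Choice of the depth.** As $t$ grows, $\bar x_e$ and $\mu_i(q)$ are alternately averages of $\mathbf 1_M$ over finer and finer partitions of the half-edges. The squared increments of this martingale sum to at most $2n$. Thus some $t<t_0$ has $\sum_{i,q}(\mu_i(q)-\bar x_e)^2\le4n/t_0$ for both solutions, where $e$ is the edge at $(i,q)$. There are at most $dn$ half-edges. So, if $t_0$ was chosen large enough,
$$\sum_{i,q}|\mu_i(q)-\bar x_e|\le\frac{\zeta n}\theta,\qquad\sum_{i,q}|h(\mu_i(q))-h(\bar x_e)|\le\zeta n.\tag{6}$$

**Nearly tight states.** Linear programming duality gives $y_p\in[0,\theta]$ with $y_p+y_{p'}\ge\theta-w_e$ for every entry $e=pp'$, and
$$\theta n-\Lambda_\theta=\sum_iy_i^*.$$
Here $y_i^*$ is the largest sum of $y$ over a pair of $F$ at block $i$.

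For $e=pp'\in G'$ with $p$ in block $i$, set $u_{i,e}=(y_p-y_{p'}+\theta-w_e)/2$. Then $|u_{i,e}|\le\theta$ and $u_{i,e}\le y_p$. Consequently, the *excess* $y_i^*-u_i(m)$ is nonnegative on the support of $\mu_i$. By (6),
$$\sum_i\mathbb E_{\mu_i}[y_i^*-u_i(m)]\le\theta n-\Lambda_\theta-\sum_{e\in G'}(\theta-w_e)\bar x_e+\zeta n\le w(M)-\Lambda_\theta+3\zeta n\le5\zeta n.$$
The middle inequality accounts for rounding and for $G_\theta\setminus G'$. The same bound holds for $M'$.

Call a state *complete* if it has two positions whose ports form a pair of $F$. Let $T_i$ consist of the complete states with excess at most $\eta$, and with positions and weights at most $b$. Take $O_i$ from Lemma 12.

Let $\langle\cdot\rangle$ denote the average over blocks. Markov's inequality, applied to the excess, to $w(M)$ and to (5), together with the bound on $G_\theta\setminus G'$, gives $\langle\mu(T)\rangle=1-O(b^{-1/2})$. The same holds for $\mu'$.

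Since the $O_i$ are disjoint, Lemma 10 and (6) give, for $\mu$ and also for $\mu'$,
$$\langle H(\mu)\rangle\ge\Big\langle\sum_{q\in O}h(\mu(q))\Big\rangle-o(1),\tag{7}$$
$$\langle H(\mu)\rangle\ge\frac12\Big\langle\sum_qh(\mu(q))\Big\rangle-o(1).\tag{8}$$
Here $o(1)$ refers to $b\to\infty$. If $\mu[a]$ is the mass of the complete states with ports $a$, the choice of $M,M'$ also gives
$$\langle\min(\mu[a],\mu'[a'])\rangle\ge\delta-o(1).\tag{9}$$

**The limit.** Consider $(\mu,\mu',O,T)$ and the port of each position, at a uniformly random block. Give the laws the $\ell^1$ topology and the remaining data the product topology. By (5), a subsequence converges in distribution.

For a state of largest position $Q$, use $-x\log x\le4x\log Q+Q^{-4}$. There are at most $Q$ such states. By (5), those with $Q>Q_0$ contribute $O(\log Q_0/\sqrt{Q_0})$ to $\langle H(\mu)\rangle$, uniformly. So the mean entropies converge to those of the limit, which are finite.

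The right sides of (7) and (8) are lower semicontinuous. Hence (7)–(9) hold in the limit without error terms. Almost surely in the limit, $T$ consists of complete states and supports both laws. By Lemma 11, the two laws have equal marginals. Finally, $O$ determines $T$ almost surely, because a failure is witnessed by finitely many states and coordinates.

**The contradiction.** The state is a function of its bits in $O$, so $H(\mu)\le\sum_{q\in O}h(\mu(q))$. By (7), equality holds almost surely, and these bits are independent. The same is true for $\mu'$. As the marginals agree, $\mu=\mu'$.

A state has two elements, so at most two of the independent bits are nonconstant. The support of $\mu$ therefore has one, two or four states. In the last case, affine injectivity gives $m_{00}+m_{11}=m_{01}+m_{10}$. In every case, the row position $U$ and the column position $V$ each take at most two values. Hence
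$$\frac12\sum_qh(\mu(q))=H(U)+H(V)\ge H(\mu).$$
By (8), equality holds almost surely, so $U$ and $V$ are independent. If both $\mu[a]$ and $\mu[a']$ were positive, the forbidden pair $(r,c')$ would have positive probability. This contradicts (9). ∎

## 4. Proof of the exponential lower bound

Call a tour $M^\circ$ *light* if $\sum_{e\in M^\circ}e^{w_e/160}\le7n$. By Lemma 6, one exists whp. We first show that a fractional optimum can be made to follow any light tour on a small set of blocks.

**Proposition 13.** *For every $\varepsilon>0$ there are $\theta,L,\beta>0$ such that whp:*

1. *$\mathrm{OPT}\le\mathbb EI_\theta+\varepsilon n$.*
2. *For every light tour $M^\circ$ and every set $B_0$ of at most $\beta n$ blocks, there is a Held–Karp feasible $x$ with $w\cdot x<\mathbb E\Lambda_\theta+\varepsilon n$. It agrees with $M^\circ$ on all entries touching $B_0$, and vanishes outside $G_L\cup M^\circ$.*

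The proof uses sprinkling and short augmenting paths, as is customary for random assignment (see [12]). It also uses a closure operation of the kind found in proof complexity [2].

### 4.1 Proof of Proposition 13

We choose, in order, a small $\gamma$, then a large $\theta$ and a small $\sigma$, then a large $L$ and a small $\beta$.

**Spare entries.** Write $w=\min(w'/(1-\gamma),w''/\gamma)$, with independent instances $w',w''$. Let $(x^0,s^0)$ attain $\Lambda_\theta(w')$. Its support lies in $G_{2\theta}$, and whp
$$w\cdot x^0\le\mathbb E\Lambda_\theta+O(\gamma n),\qquad n-|x^0|=O(n/\theta).$$
In each block choose a row and a column with $s^0_p\ge1/k$, and call them *anchors*.

Put $d_0=8k+2$, and write $w''$ as $2kd_0$ times the minimum of $2kd_0$ independent copies. For each name in $R$, apply Lemma 6 to $d_0$ of the copies, on the entries from the rows of that name to the anchor columns. Do the same for each name in $C$, using the anchor rows.

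This gives independent uniform Hamilton cycles on the blocks. Their union $Q_1$ has at most $2kd_0$ entries at each port. There are constants $\alpha,L_0$, depending only on $k$, such that whp:

- **(Q1)** Every set of $v\le\alpha n$ rows is joined by $Q_1$ to at least $d_0v/2$ anchor columns. The same holds with rows and columns exchanged.
- **(Q2)** Any $\alpha n/2$ rows and any $\alpha n/2$ columns are joined by an edge of $G_{L_0}$.

For (Q1), expose the $d_0v$ successors one by one. Each repeats an earlier block with probability at most $2d_0v/n$. The union bound
$$\sum_{v\le\alpha n}(ekn/v)^v\,2^{d_0v}\,(2d_0v/n)^{d_0v/2}$$
is $o(1)$ for small $\alpha$. Property (Q2) follows from a union bound over $4^{kn}$ pairs of sets.

Put $Q=Q_1\cup G_{L_0}$. By Lemma 6, whp every light tour satisfies
$$\sum_{e\in Q\cup M^\circ}e^{\lambda w_e}\le A_1n,\tag{10}$$
where $\lambda,A_1>0$ depend only on $\gamma$ and $k$.

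**Closure.** Put $T=\lceil3/\sigma\rceil$ and take $L\ge\max(2\theta,L_0)$. Let $B_1$ consist of $B_0$, the ends of the entries of $Q\cup M^\circ$ heavier than $L$, and the blocks on cycles of $G_L$ of length at most $T$. Then
$$|B_1|\le(\beta+2A_1e^{-\lambda L}+o(1))n.$$

Let $e(X)$ and $e(X,B)$ count the edges of $G_L$ inside $X$ and between $X$ and $B$. Start with $B=B_1$. While some set $X$ outside $B$ has $|X|\le T$ and $e(X)+e(X,B)>|X|$, add it to $B$.

After $j$ steps, $|B|\le|B_1|+jT$ and $e(B)\ge|B|-|B_1|+j$. Lemma 5 with $\eta=1/(2T)$ forces $j\le3|B_1|$. The lemma applies for large $L$ and small $\beta$, because $\delta(1/(2T),L)$ decays only polynomially in $L$. We can also arrange $|B|\le\sigma n/3$. At the end,
$$X\text{ spans a forest of }G_L\quad\text{and}\quad e(X)+e(X,B)\le|X|\tag{11}$$
for every $X$ outside $B$ with $|X|\le T$.

Let $P$ be the set of entries of $M^\circ$ touching $B$. Let $\partial$ be the set of their ends outside $B$, and put $B^+=B\cup\partial$.

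Every block outside $B$ has at most one edge of $G_L$ to $B^+$. Otherwise, that block and the ends in $\partial$ of two such edges would violate (11). In particular, $P$ consists of disjoint paths with their interiors in $B$ and their ends in $\partial$. No edge of $G_L$ joins two blocks of $\partial$.

**Completion.** We prescribe load $s^0$ outside $B^+$, and the loads of $M^\circ$ on $B^+$. We fix $x=1$ on $P$.

On entries joining two anchors outside $B^+$, reserve a flow $z$, equal to $\sigma$ on $Q_1$ and to $n^{-1/2}$ on $G_{L_0}\setminus Q_1$. Its load at each port is at most $3kd_0\sigma\le1/(2k)$. Subtract the loads of $P$ and $z$ from the prescribed loads, and call the remainders *capacities*. The total row and column capacities agree. Anchors outside $B^+$ have capacity at least $1/(2k)$, and ports in $B$ have capacity zero.

Start from $(1-3k^2d_0\sigma)x^0$, restricted to the entries not touching $B^+$. This flow respects the capacities, and its total deficit is $m_0=O(\theta^{-1}+\sigma)n$.

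An augmenting path goes from an unsaturated row to an unsaturated column. It alternately increases an entry of $Q$ and decreases an entry with positive flow. Suppose the current deficit is $m>0$, so that at least $\lceil m\rceil$ rows are unsaturated.

By (Q1), any $v\le\alpha n$ reachable rows are joined to at least $(d_0/2-1)v$ anchor columns outside $B^+$. If these are all saturated, they receive flow at least $2v$, and so lead back to at least $2v$ rows. Thus the reachable set doubles until it has $\alpha n$ rows or an augmenting path is found. Do the same from the unsaturated columns, and apply (Q2). We obtain an augmenting path with at most $2\log_2(n/m)+3$ increasing entries.

Augmenting along shortest paths terminates [10]. It saturates all the capacities, with total increase at most
$$m_1=\int_0^{m_0}\big(2\log_2(n/m)+3\big)\,dm.$$

Add back $z$ and $\mathbf 1_P$ to obtain $x$. The vector $(x-x^0)^+$ is supported on $Q\cup M^\circ$. It has coordinates at most 1 and total mass at most $m_1+O(\sigma n)$. By (10) and Cauchy–Schwarz, its cost is
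$$O_\gamma\Big(\sqrt{n(m_1+\sigma n)}\Big).$$
Choosing $\gamma$ first, and then $\theta$ and $\sigma$, gives the required cost. The conditions on loads and support hold by construction.

**Subtour inequalities.** Each block has inflow and outflow 1, so the flows in the two directions across a cut are equal. A cut crossed by $P$ is therefore satisfied.

Any other nonempty proper set $X$ consists of $j$ whole paths of $P$ and a set $Y$ of blocks outside $B^+$. Passing to the complement, assume that $|Y|\le(n-|B^+|)/2$. There are four cases.

- *$|Y|<j$.* The terminal blocks of the paths send $j$ units, none to $B^+$. The set $Y$ absorbs at most $j-1$ of them.
- *$j\le|Y|\le T/3$.* Let $Y^+$ be $Y$ together with the $2j$ ends. By (11), it spans a forest with $f\ge\max(1,2j)$ components. It sends $|Y^+|-j$ units outside $P$. None goes to $B$, and at most $|Y^+|-f$ units stay in $Y^+$. So at least $f-j\ge1$ units leave $X$.
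- *$T/3<|Y|\le\alpha n$.* By (Q1), at least $(d_0/2-2)|Y|\ge|Y|$ entries with reserved flow $\sigma$ leave $X$, and $\sigma|Y|\ge1$.
- *$|Y|>\alpha n$.* By (Q2), at least $\alpha n/2$ entries with reserved flow at least $n^{-1/2}$ leave $X$.

This proves part 2. For part 1, repeat the construction with an integral minimizer of $I_\theta(w')$ and any light tour. Take $B_0=\varnothing$ and $z=0$, and do not rescale $x^0$. All augmentations are then integral, so the result is a solution. ∎

### 4.2 Counting the leaves

Apply Proposition 13 with $\varepsilon=\kappa_1/4$. Its first part, Proposition 9 and concentration give
$$\mathbb EI_\theta\ge\mathbb E\Lambda_\theta+(3\kappa_1/4-o(1))n.$$
Whp $\mathrm{OPT}\ge I_\theta=\mathbb EI_\theta+o(n)$. Hence a tree certifying $\mathrm{OPT}-\kappa_1n/4$ also certifies $\mathbb E\Lambda_\theta+\varepsilon n$.

We send a random tour down such a tree. It is built as follows.

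1. Choose a uniform pair of $F$ independently at each block.
2. Discard each entry independently with probability $1/2$.
3. Make each surviving edge of $G_L$ a *candidate* with a small constant probability $\rho$.
4. Call a candidate *forced* if it uses chosen ports and shares no block with another candidate.

For small $\rho$, whp there are at most $\frac12e^{-L/160}n$ candidates. Condition on the pairs and the candidates, and contract the forced entries.

Apply Lemma 6 with $A=16$ to the entries between the remaining chosen ports. In doing so, give discarded entries infinite weight, and give candidates fresh weights distributed like the others. The true weights of the candidates contribute at most $n$ to the exponential sum.

We obtain whp a light tour $M^\circ$ that uses the chosen pairs, contains all forced entries and avoids all discarded ones. So, whp over $w$, the construction succeeds with conditional probability at least $1/2$.

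A leaf *marks* a block if one of its equations

- fixes a port of the block,
- sets an incident entry to 1, or
- sets an incident edge of $G_L$ to 0.

Suppose that a light tour reaches a leaf with at most $\beta n$ marked blocks. Taking these blocks as $B_0$ in Proposition 13 gives a point that satisfies all the equations of the leaf and is too cheap. Thus each leaf reached marks at least $\beta n/3$ blocks in one of the three ways.

Fix $w$ and such a leaf. In the first case, it is reached with probability at most $(1-k^{-2})^{\beta n/3}$, because each port is used by some pair of $F$ and avoided by another. In the second case, at least $\beta n/6$ specified entries must survive, which has probability at most $2^{-\beta n/6}$.

In the third case, at least $\beta n/6$ specified edges of $G_L$ must not be forced. Whp all but $\beta n/12$ edges of $G_L$ have both ends of degree at most a constant $d$. We can therefore select $\Omega(n)$ of the specified edges, with degrees at most $d$, so that no two share an end or have adjacent ends. These are forced independently, each with probability at least $\rho(1-\rho)^{2d}/(2k^4)$.

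In all cases the leaf is reached with probability $e^{-\Omega(n)}$, uniformly. The tree must have $e^{\Omega(n)}$ leaves, which proves Theorem 1. ∎

## 5. The roots of hardness: a positive remark

If $F=R\times C$, only the cheapest entry from one block to another matters, as observed in [8] for One-in-Four. The problem is ordinary Assignment. By Birkhoff's theorem, a tree with a single node certifies $\mathrm{OPT}$.

If $F\ne R\times C$, add a large multiple of the port costs $t_p$ of section 2.2 to any instance. Optimal solutions then use only $a$ and $a'$. The problem thus contains One-in-Two Assignment, and is NP-hard by [8].

Within this family, therefore, one condition on the rule separates a polynomial problem with an exact relaxation from an NP-hard problem whose typical instances need exponential trees.

**Proof of Corollary 3.** Call the cities of a pair $A$ and $B$. Let column 1 be the arcs into $A$, and row 1 the arcs out of $B$. Let column 2 be the arcs into $B$, and row 2 the arcs out of $A$.

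Tours with $n$ inner arcs are One-in-Two tours, and all other tours cost at least $-(n-1)\Delta$. So whp the best tour costs at least $\mathrm{OPT}-n\Delta$.

Extend a Held–Karp feasible $x$ to the cities by giving $A\to B$ the load of column 1, and $B\to A$ the load of column 2. The degree equations hold, and the cost is $w\cdot x-n\Delta$.

The two inner arcs of a pair carry total flow 1. Therefore adding to a set the twin of one of its cities cannot increase the flow across its cut. Repeating this leads to a proper union of pairs or to the complement of one city. In both cases the subtour inequality holds.

Branching on an inner arc is branching on a port, so Theorem 1 applies. ∎

**Proof of Corollary 4.** By (3), with probability bounded away from zero, block 1 is good and $\ell(M_1,M_1')>\delta n$. Assume that $E_1(a)<E_1(a')$ on at least half of this event. In the other case, use $r'$ in place of $r$ below.

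Let $v$ indicate row $(1,r)$. On this event, the optima for $w$ and $w+(K+1)v$ are $M_1$ and $M_1'$, which differ in at least $2\delta n$ entries.

Let $\tilde w$ be $w$ with this row resampled. The law of $(w+(K+1)v,\tilde w)$ has density at most $e^{k(K+1)}$ relative to that of $(w,\tilde w)$. By the triangle inequality,
$$\mathbb E|M^*(w)\triangle M^*(\tilde w)|=\Omega(n).$$
By symmetry, the same holds for one row of every block.

Take the Efron–Stein decomposition of $\mathbf 1_{M^*}$ over the independent rows, and let $W_j$ be its squared norm at level $j\le kn$. Then $\sum_jW_j=n$, while the total influence satisfies $\sum_jjW_j\ge2\kappa'n^2$ for some $\kappa'>0$. Hence
$$\sum_{j>\kappa'n}W_j\ge\kappa'n/k.$$
These levels are orthogonal to every function of at most $\kappa'n$ rows. ∎

## 6. Conclusion and perspectives

We showed in section 2 that random One-in-Two Assignment has macroscopically different solutions within a bounded cost of the optimum. In section 3 we showed that this is incompatible with an asymptotically exact linear relaxation. Section 4 turned the gap into an exponential lower bound that survives all subtour inequalities. Section 5 applied it to the TSP ensemble of [8], and compared it with the worst case.

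The constants are not explicit, because section 3 uses compactness. The lower bounds concern the stated branching trees and low-degree estimates of the exact optimum. They do not cover arbitrary cutting planes or arbitrary polynomial-time algorithms.

It remains open whether a solution of cost $(1+\varepsilon)\mathrm{OPT}$ can be found efficiently, and whether $\mathrm{OPT}/n$ has a limit. For rules that leave several rows and columns of a block free, we expect the matroid exchange property to take the place of the condition $F=R\times C$.
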